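\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Cyclical monotonicity and duality for capacities]{Cyclical Monotonicity and Kantorovich Duality for Supermodular Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Kantorovich duality and the cyclical monotonicity of the supports of optimal plans for every pair of supermodular capacities on compact metric spaces, requiring of the plans only two consequences of supermodularity. This weakens both hypotheses of the monotonicity theorem of Gal and Niculescu and includes the probabilistic theorem. Supermodularity of the marginals is necessary for the duality. The larger class of plans is also needed: within the supermodular plans, or the $k$-monotone plans for any finite $k\geq2$, both conclusions fail generically.
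\end{abstract}
\maketitle

\section{Introduction}

In the form given to it by Kantorovich \cite{K}, the mass transport problem starts from two compact metric spaces $X$ and $Y$, carrying Borel probability measures $\mu$ and $\nu$, and a continuous cost $c:X\times Y\to[0,\infty)$. One minimizes $\int c\,d\pi$ over the probability measures $\pi$ with marginals $\mu$ and $\nu$. Writing $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$, this constraint reads
\begin{equation}\label{classical}
\int\varphi\oplus\psi\,d\pi=\int\varphi\,d\mu+\int\psi\,d\nu\quad\text{for all }\varphi\in C(X),\ \psi\in C(Y).
\end{equation}
Two facts underlie the theory. The minimal cost is the largest value of the right-hand side of \eqref{classical} subject to $\varphi\oplus\psi\leq c$, and every optimal plan has a $c$-cyclically monotone support. See Ambrosio \cite{Amb}, Gangbo and McCann \cite{GM} and Villani \cite{Vil}.

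Gal and Niculescu \cite{GN} replaced the measures by capacities and the integral by that of Choquet \cite{Cho}. Their main theorem \cite[Theorem 4]{GN} says that a plan which is supermodular, and optimal among \emph{all} capacities with the given marginals, has a $c$-cyclically monotone support. These two hypotheses are hard to meet together. When $c$ is a metric, the minimum over all capacities is zero, so the theorem does not even apply to a classical optimal plan between two distinct probability measures. They also state a duality formula in which the minimum is taken over the supermodular plans only.

Our purpose is to prove a monotonicity theorem, with the matching duality, which applies to every pair of supermodular marginals and every continuous cost, and to show that minimizing over supermodular plans cannot give such a result.

Transport of capacities has since been studied by several authors. On finite spaces, Torra \cite{Tor} proposed other formulations, and Ghossoub, Saunders and Zhang \cite{GSZ} solved the problem over all capacities explicitly and described its linear programming dual. Lorenzini, Petturiti and Vantaggi \cite{LPV} treated belief functions, and Caprio \cite{Cap} contaminated probabilities. The existence of submodular couplings was proved by B\'erczi, Geh\'er, Imolay, Lov\'asz, Maga and Schwarcz \cite{BG}. We know of no earlier strengthening of \cite[Theorem 4]{GN}.

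Section 2 collects the background. In Section 3 we introduce the \emph{weakly supermodular} plans, which are superadditive and satisfy \eqref{classical} with $\geq$. Theorem \ref{duality} gives the duality for them, with a minimizer that satisfies \eqref{classical} exactly. By Theorem \ref{converse}, no class of plans extends it to a marginal which is not supermodular. Our main result, Theorem \ref{main} in Section 4, places the supports of all optimal weakly supermodular plans in a single $c$-cyclically monotone set. It contains both \cite[Theorem 4]{GN} and the probabilistic theorem. Theorem \ref{global} extends \cite[Theorem 4]{GN} in a second way, to superadditive plans with arbitrary marginals. In Section 5 we prove that a generic $k$-monotone capacity on a space without isolated points is an extreme point and has full support. As a consequence (Theorem \ref{failure}), the duality formula at the end of \cite{GN} is false as stated, and so is \cite[Corollary 2]{GN} if optimality there means optimality among supermodular plans.

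\section{Preliminaries on capacities}

All spaces are nonempty compact metric spaces. Since we integrate continuous functions, only the values of a capacity on closed sets matter.

\begin{definition}
A \emph{capacity} on $X$ is a nondecreasing function $\mu$ on the closed subsets of $X$ such that $\mu(\emptyset)=0$, $\mu(X)=1$, and $\mu(F_n)\to\mu(F)$ whenever $F_n\downarrow F$ (upper continuity). It is \emph{superadditive} if $\mu(F\cup F')\geq\mu(F)+\mu(F')$ for disjoint $F,F'$. For $k\geq2$, it is \emph{$k$-monotone} if always
\[
\mu\Big(\bigcup_{i=1}^kF_i\Big)\geq\sum_{\emptyset\neq J\subset\{1,\dots,k\}}(-1)^{|J|+1}\mu\Big(\bigcap_{i\in J}F_i\Big).
\]
\emph{Supermodular} means $2$-monotone. The \emph{support} $\supp\mu$ is the set of points all of whose closed neighborhoods have positive capacity.
\end{definition}

We write $\Ch(X)$ for the set of capacities and $\Ch_k(X)$ for the $k$-monotone ones. A $k$-monotone capacity is supermodular, hence superadditive. The push-forward under a continuous map $p$ is $(p\#\mu)(F)=\mu(p^{-1}(F))$. In particular, a capacity on a finite subset of $X$ is viewed as a capacity on $X$.

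The Choquet integral of a bounded upper semicontinuous function $f$ is
\[
I_\mu(f)=(C)\int_Xf\,d\mu=m+\int_m^\infty\mu(\{f\geq t\})\,dt,\quad\text{for any }m\leq\inf f.
\]
It is nondecreasing in $f$ and in $\mu$, affine in $\mu$, positively homogeneous in $f$, and $I_\mu(f+r)=I_\mu(f)+r$ for constants $r$. So it is $1$-Lipschitz for the uniform norm. By upper continuity, $f_n\downarrow f$ implies $I_\mu(f_n)\to I_\mu(f)$. For closed $F$ put $h_n^F=(1-n\,d(\cdot,F))^+$, with $h_n^\emptyset=0$. Then
\begin{equation}\label{approx}
h_n^F\downarrow\chi_F\quad\text{and}\quad\mu(F)=\lim_nI_\mu(h_n^F).
\end{equation}

The next result is due to O'Brien and Vervaat \cite{OV}; see also Zhou \cite[Theorem 2]{Zh}.

\begin{theorem}\label{compact}
$\Ch(X)$ is compact and metrizable in the weakest topology making all the maps $\mu\mapsto I_\mu(f)$, $f\in C(X)$, continuous.
\end{theorem}

\begin{remark}\label{borel}
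In \cite{GN}, capacities are defined on Borel sets and are continuous along all decreasing sequences. Restricting one to closed sets changes neither its support nor its integrals of continuous functions. Conversely, a supermodular $\mu\in\Ch(X)$ extends by $\mu(A)=\sup\{\mu(F):F\subset A\text{ closed}\}$ to a supermodular capacity in that sense. Indeed, if $A_n$ decreases and $F_n\subset A_n$ are closed with $\mu(F_n)>\mu(A_n)-2^{-n}\varepsilon$, then supermodularity and induction give $\mu(F_1\cap\dots\cap F_n)>\mu(A_n)-(1-2^{-n})\varepsilon$. This extension commutes with taking marginals. We shall use Choquet's theorem that $I_\mu(f+g)\geq I_\mu(f)+I_\mu(g)$ for supermodular $\mu$; see \cite{Cho} or \cite[Chapter 6]{Den}.
\end{remark}

\begin{lemma}\label{closed}
The set $\Ch_k(X)$ and the set of superadditive capacities are closed in $\Ch(X)$.
\end{lemma}

\begin{proof}
A capacity is $k$-monotone if and only if
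\[
I_\mu(\max_if_i)\geq\sum_{J\neq\emptyset}(-1)^{|J|+1}I_\mu(\min_{i\in J}f_i)
\]
for all continuous $f_1,\dots,f_k\geq0$. One direction follows by integrating over level sets, and the other by taking $f_i=h_n^{F_i}$ and letting $n\to\infty$. In the same way, superadditivity is the case $k=2$ restricted to pairs with $\min(f_1,f_2)=0$. These conditions are closed.
\end{proof}

Suppose the open balls $B(s,\delta)$, with $s$ in a finite set $S$, cover $X$. For $A\subset S$ put
\[
K(A)=X\setminus\bigcup_{s\in S\setminus A}B(s,\delta),\qquad\mu_S(A)=\mu(K(A)).
\]

\begin{lemma}\label{discrete}
$\mu_S$ is a capacity on $S$, it is $k$-monotone if $\mu$ is, and $\mu_S\to\mu$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The map $K$ is increasing and preserves intersections, and $K(\emptyset)=\emptyset$, $K(S)=X$. This gives the first two assertions. If $f\in C(X)$ and $\omega$ is its modulus of continuity at $\delta$, then
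\[
\{f\geq t+\omega\}\subset K(S\cap\{f\geq t\})\subset\{f\geq t-\omega\},
\]
whence $|I_{\mu_S}(f)-I_\mu(f)|\leq\omega$.
\end{proof}

\section{The existence of optimal plans and the duality}

Let $\mu\in\Ch(X)$ and $\nu\in\Ch(Y)$. A \emph{plan} is a capacity $\pi$ on $X\times Y$ with $\pi(A\times Y)=\mu(A)$ and $\pi(X\times B)=\nu(B)$ for all closed $A$ and $B$. The set $\Pi(\mu,\nu)$ of plans is closed, by \eqref{approx}. The cost $c\geq0$ is always continuous, and $\Cost(\pi)=I_\pi(c)$. For $f\in C(X\times Y)$ we put
\[
D(f)=\sup\{I_\mu(\varphi)+I_\nu(\psi):\varphi\in C(X),\ \psi\in C(Y),\ \varphi\oplus\psi\leq f\}.
\]

\begin{definition}
A plan $\pi$ is \emph{weakly supermodular} if it is superadditive and
\begin{equation}\label{W}
I_\pi(\varphi\oplus\psi)\geq I_\mu(\varphi)+I_\nu(\psi)\quad\text{for all }\varphi\in C(X),\ \psi\in C(Y).
\end{equation}
A capacity $\pi$ is a \emph{Kantorovich plan} if equality always holds in \eqref{W}. The two classes are denoted by $\Pi_w(\mu,\nu)$ and $\Pi_K(\mu,\nu)$.
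\end{definition}

Every supermodular plan is weakly supermodular. Kantorovich plans are those given by the classical constraint \eqref{classical}, and they belong to $\Pi(\mu,\nu)$ by \eqref{approx}. Condition \eqref{W} is forced by duality: if the infimum of $\Cost$ over some class of plans equals $D(c)$ for all $c$, then taking $c=\varphi\oplus\psi+\text{const}$ shows that every member of the class satisfies \eqref{W}.

The following construction combines Sprumont's decomposition of a supermodular game into games with a veto player \cite{Spr} with the iterated product studied by Ghirardato \cite{Ghi}. We write $W^y=\{x:(x,y)\in W\}$.

\begin{theorem}\label{construction}
Let $\mu$ and $\nu$ be supermodular, and let $R$ be a Borel probability measure on $X\times Y$ whose marginals satisfy $P\geq\mu$ and $Q\geq\nu$ on closed sets. Then there is a superadditive $\pi\in\Pi_K(\mu,\nu)$ with $\pi\leq R$.
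\end{theorem}

\begin{proof}
Suppose first that $X$ and $Y$ are finite. Given a linear order on $X$, let $L_x$ be the set of strict predecessors of $x$, and put
\[
m_x(A)=\mu(A\cap(L_x\cup\{x\}))-\mu(A\cap L_x).
\]
Then $m_x\geq0$, $m_x(A)=0$ if $x\notin A$, and $m_x$ is nondecreasing because $\mu$ is supermodular. Also $\sum_xm_x=\mu$. By Shapley's theorem \cite{Sha}, every probability $P\geq\mu$ is a convex combination of the vectors $(m_x(X))_{x\in X}$ attached to the various orders. Take the same combination of the functions $m_x$ and divide it by $P(x)$. We obtain capacities $\mu_x$ with
\[
\mu_x\leq\delta_x,\qquad\mu=\sum_xP(x)\mu_x.
\]
(If $P(x)=0$, the combination vanishes and we take $\mu_x=\delta_x$.) Likewise $\nu=\sum_yQ(y)\nu_y$ with $\nu_y\leq\delta_y$.

For capacities $\alpha$ on $X$ and $\beta$ on $Y$, define a capacity on $X\times Y$ by
\[
(\alpha\boxtimes\beta)(W)=(C)\int_Y\alpha(W^y)\,d\beta(y).
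\]
Given $\varphi$ and $\psi$, enumerate $Y$ so that $\psi(y_1)\geq\psi(y_2)\geq\cdots$, and let $b_j=\beta(\{y_1,\dots,y_j\})-\beta(\{y_1,\dots,y_{j-1}\})$. Then $I_\beta(u)=\sum_jb_ju(y_j)$ for each $u$ which is nonincreasing along this enumeration. Hence
\[
(\alpha\boxtimes\beta)(\{\varphi\oplus\psi\geq t\})=\sum_jb_j\,\alpha(\{\varphi+\psi(y_j)\geq t\}),
\]
and integration in $t$ gives $I_{\alpha\boxtimes\beta}(\varphi\oplus\psi)=I_\alpha(\varphi)+I_\beta(\psi)$. It follows that
\[
\pi=\sum_{x,y}R(x,y)\,\mu_x\boxtimes\nu_y
\]
belongs to $\Pi_K(\mu,\nu)$. Moreover $(\mu_x\boxtimes\nu_y)(W)\leq\mu_x(W^y)\leq\delta_{(x,y)}(W)$, so $\pi\leq R$. A capacity dominated by a Dirac measure vanishes on one of any two disjoint sets, and is therefore superadditive. So $\pi$ is superadditive.

In the general case, choose finite sets $S_n\subset X$ and $T_n\subset Y$ as in Lemma \ref{discrete}, with $\delta=1/n$. Choose Borel maps $r_n:X\to S_n$ and $r'_n:Y\to T_n$ that move every point by less than $1/n$, and let $R_n$ be the image of $R$ under $r_n\times r'_n$. Since $r_n^{-1}(A)\supset K(A)$, the first marginal of $R_n$ dominates $\mu_{S_n}$. Similarly the second dominates $\nu_{T_n}$. The finite case gives superadditive plans $\pi_n\in\Pi_K(\mu_{S_n},\nu_{T_n})$ with $\pi_n\leq R_n$.

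By Theorem \ref{compact}, a subsequence converges to some $\pi$. It is superadditive by Lemma \ref{closed} and belongs to $\Pi_K(\mu,\nu)$ by Lemma \ref{discrete}. Finally $I_\pi(f)\leq\lim_n\int f\,dR_n=\int f\,dR$ for all continuous $f$, so $\pi\leq R$ by \eqref{approx}.
\end{proof}

\begin{theorem}\label{duality}
If $\mu$ and $\nu$ are supermodular, then
\[
\min_{\pi\in\Pi_w(\mu,\nu)}\Cost(\pi)=\min_{\pi\in\Pi_K(\mu,\nu)}\Cost(\pi)=D(c).
\]
A single plan attains both minima, and the supremum defining $D(c)$ is attained.
\end{theorem}

\begin{proof}
Every plan satisfying \eqref{W} has cost at least $D(c)$. Since $I_\mu$ and $I_\nu$ are superadditive and positively homogeneous, so is $D$. Also $\min f\leq D(f)\leq\max f$. The Hahn--Banach theorem gives a linear functional $L\geq D$ on $C(X\times Y)$ with $L(c)=D(c)$. As $L(f)\geq\min f$ for all $f$, it is represented by a probability measure $R$. The first marginal $P$ of $R$ satisfies
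\begin{equation}\label{core}
\int\varphi\,dP\geq D(\varphi\oplus0)\geq I_\mu(\varphi)\quad\text{for all }\varphi\in C(X),
\end{equation}
so $P\geq\mu$ by \eqref{approx}. Likewise $Q\geq\nu$. The plan given by Theorem \ref{construction} belongs to both classes, and its cost is at most $\int c\,dR=D(c)$.

Dual attainment is proved as for measures. If $\varphi\oplus\psi\leq c$, replace $\psi$ by $\min_x(c(x,\cdot)-\varphi(x))$ and then $\varphi$ by $\min_y(c(\cdot,y)-\psi(y))$. Neither function decreases, and both inherit the modulus of continuity of $c$. Adding opposite constants so that $\max\varphi=0$, we make all such pairs uniformly bounded. The Arzel\`a--Ascoli theorem then gives a maximizer.
\end{proof}

The hypothesis on the marginals cannot be weakened.

\begin{theorem}\label{converse}
Suppose $\mu\in\Ch(X)$ is not supermodular. Then there is a probability $\nu$ on $Y=\{1,2\}$ for which no subset of $\Pi(\mu,\nu)$ satisfies $\inf\Cost=D(c)$ for all $c$.
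\end{theorem}

\begin{proof}
Choose closed sets $A,B$ with $\mu(A)+\mu(B)>\mu(E)+\mu(A\cap B)$, where $E=A\cup B$. Choose $q$ with $\mu(E)-\mu(B)<q<\mu(A)$. Let $\nu(\{2\})=q$ and
\[
c_n(\cdot,1)=h_n^A+h_n^E,\qquad c_n(\cdot,2)=h_n^B.
\]
Every plan $\pi$ in a subset with the stated property would satisfy \eqref{W}. Taking $\varphi=h_n^A$, $\psi=\chi_{\{1\}}$ and letting $n\to\infty$, we get $\pi(A\times\{1\})+1\geq\mu(A)+1-q$. Since $c_n\geq2$ on $A\times\{1\}$ and $c_n\geq1$ on $B\times Y$,
\[
I_\pi(c_n)\geq M:=\mu(A)+\mu(B)-q\quad\text{for all }n.
\]
It therefore suffices to show that $D(c_n)<M$ for large $n$.

Normalizing $\psi(2)=0$ and writing $\psi(1)=r$, we have $D(c_n)=\sup_rJ_n(r)$, where
\[
J_n(r)=(1-q)r+I_\mu\big(\min\{c_n(\cdot,1)-r,\ c_n(\cdot,2)\}\big).
\]
As $0\leq c_n(\cdot,1)-c_n(\cdot,2)\leq2$, the function $J_n$ increases for $r\leq0$ and decreases for $r\geq2$. By Dini's theorem it converges uniformly on $[0,2]$ to
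\[
J(r)=(1-q)r+I_\mu\big(\min\{\chi_A+\chi_E-r,\ \chi_B\}\big).
\]
On $A\cap B$, $A\setminus B$, $B\setminus A$ and $X\setminus E$, the last integrand equals $\min\{2-r,1\}$, $0$, $1-r$ and $-r$ respectively. On each of $[0,1]$ and $[1,2]$ these values are affine in $r$ and keep their order, so $J$ is affine there. Finally, the numbers
\[
J(0)=\mu(B),\quad J(1)=\mu(E)+\mu(A\cap B)-q,\quad J(2)=\mu(A)+\mu(E)-2q
\]
are all smaller than $M$.
\end{proof}

\section{The cyclical monotonicity of optimal plans}

Recall that $\Gamma\subset X\times Y$ is \emph{$c$-cyclically monotone} if
\[
\sum_{i=1}^nc(x_i,y_i)\leq\sum_{i=1}^nc(x_{\sigma(i)},y_i)
\]
for all finite families $(x_i,y_i)\in\Gamma$ and all permutations $\sigma$. If $\varphi\oplus\psi\leq c$, the contact set $\{\varphi\oplus\psi=c\}$ has this property, because $\sum_i(\varphi(x_{\sigma(i)})+\psi(y_i))$ does not depend on $\sigma$.

\begin{theorem}\label{main}
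Let $\mu$ and $\nu$ be supermodular, let $(\varphi,\psi)$ attain $D(c)$, and put $\Gamma=\{\varphi\oplus\psi=c\}$. Then the compact $c$-cyclically monotone set $\Gamma$ includes the support of every plan $\pi$ which is optimal in $\Pi_w(\mu,\nu)$. If such a plan is supermodular, it even vanishes on every closed set disjoint from $\Gamma$.
\end{theorem}

\begin{proof}
Put $u=\varphi\oplus\psi$. By \eqref{W} and Theorem \ref{duality},
\[
D(c)\leq I_\pi(u)\leq I_\pi(c)=D(c).
\]
Since $\{u\geq t\}\subset\{c\geq t\}$, these two sets have the same capacity for almost every $t$. Given $z\notin\Gamma$, choose such a $t$ with $u(z)<t<c(z)$, and a closed neighborhood $V$ of $z$ on which $u<t<c$. Then $V$ and $\{u\geq t\}$ are disjoint subsets of $\{c\geq t\}$, so
\[
\pi(V)+\pi(\{u\geq t\})\leq\pi(\{c\geq t\})=\pi(\{u\geq t\}).
\]
Thus $\pi(V)=0$ and $z\notin\supp\pi$.

If $\pi$ is supermodular, then $I_\pi(c-u)\leq I_\pi(c)-I_\pi(u)=0$. Hence $\pi(\{c-u\geq t\})=0$ for all $t>0$. Every closed set disjoint from $\Gamma$ lies in one of these sets.
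\end{proof}

\begin{corollary}\label{cases}
A plan has a $c$-cyclically monotone support in each of the following cases:

$(a)$ it is supermodular and optimal in $\Pi(\mu,\nu)$;

$(b)$ it is a probability measure and is optimal among probability plans;

$(c)$ it is superadditive and optimal in $\Pi_K(\mu,\nu)$, and $\mu,\nu$ are supermodular.
\end{corollary}

\begin{proof}
In each case the marginals are supermodular and the plan belongs to $\Pi_w(\mu,\nu)$. It is optimal there: this is clear in $(a)$, and follows from Theorem \ref{duality} in $(c)$. In $(b)$, applying \eqref{core} to $\pm\varphi$ gives $P=\mu$, and likewise $Q=\nu$. So $R$ is a probability plan of cost $D(c)$.
\end{proof}

Case $(a)$ is \cite[Theorem 4]{GN} (see also Remark \ref{same}), and $(b)$ is the classical theorem.

\begin{remark}
Superadditivity cannot be dropped. Let $X=Y=\{0,1\}$ with uniform marginals and $c=\max\{x,y\}$, so that $D(c)=1/2$. Let $\pi=1/2$ on every nonempty proper subset of $X\times Y$. Then $I_\pi(f)=(\max f+\min f)/2$, so $\pi$ is an optimal Kantorovich plan. Its support is $X\times Y$, but $c(0,1)+c(1,0)>c(0,0)+c(1,1)$.
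\end{remark}

For plans which are optimal among all capacities, superadditivity alone suffices and the potentials are explicit. On finite spaces, the least plan used below appears in \cite{GSZ}. Put
\begin{gather*}
a(x)=\min_yc(x,y),\qquad b(y)=\min_xc(x,y),\\
F(t)=\mu(\{a\geq t\}),\qquad G(t)=\nu(\{b\geq t\}),\qquad E=\{t>0:F(t)\geq G(t)\}.
\end{gather*}

\begin{theorem}\label{global}
For arbitrary capacities $\mu$ and $\nu$, the minimal cost in $\Pi(\mu,\nu)$ is $\int_0^\infty\max\{F,G\}\,dt$. With $\lambda$ the Lebesgue measure, the functions
\[
\varphi(x)=\lambda\big((0,a(x))\cap E\big),\qquad\psi(y)=\lambda\big((0,b(y))\setminus E\big)
\]
satisfy $\varphi\oplus\psi\leq c$. The support of every superadditive plan which is optimal in $\Pi(\mu,\nu)$ lies in the $c$-cyclically monotone set $\{\varphi\oplus\psi=c\}$.
\end{theorem}

\begin{proof}
The formula
\[
\pi_0(W)=\max\big\{\mu(\{x:\{x\}\times Y\subset W\}),\ \nu(\{y:X\times\{y\}\subset W\})\big\}
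\]
defines a plan, which every other plan dominates. Since $\pi_0(\{c\geq t\})=\max\{F(t),G(t)\}$, the minimal cost is as stated. Moreover, every optimal $\pi$ satisfies
\begin{equation}\label{level}
\pi(\{c\geq t\})=\max\{F(t),G(t)\}\quad\text{for almost every }t>0.
\end{equation}
At a point $z=(x,y)$ we have
\[
c(z)-\varphi(x)-\psi(y)=\lambda\big((a(x),c(z))\cap E\big)+\lambda\big((b(y),c(z))\setminus E\big)\geq0.
\]
Suppose the first term on the right is positive. Choose $t\in E$ satisfying \eqref{level} with $a(x)<t<c(z)$, and a closed neighborhood $V$ of $z$ on which $a<t<c$. The sets $V$ and $\{a\geq t\}\times Y$ are disjoint and lie in $\{c\geq t\}$. Superadditivity gives $\pi(V)+F(t)\leq F(t)$, so $z\notin\supp\pi$. If the second term is positive, argue in the same way with $b$ and $G$.
\end{proof}

\begin{remark}\label{same}
The minimal cost is the same in the Borel setting of \cite{GN}. There the least plan assigns to $W$ the supremum of the numbers $\mu(A)$ and $\nu(B)$ over Borel sets with $A\times Y\subset W$ and $X\times B\subset W$. It is continuous along decreasing sequences because $\mu(\limsup A_n)\geq\limsup\mu(A_n)$, and it agrees with $\pi_0$ on closed sets.
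\end{remark}

\section{An obstruction in the class of $k$-monotone plans}

We now show that $\Pi_w(\mu,\nu)$ cannot be replaced by
\[
\Pi_k(\mu,\nu)=\Pi(\mu,\nu)\cap\Ch_k(X\times Y)
\]
in Theorems \ref{duality} and \ref{main}, for any fixed integer $k\geq2$. The reason is that $\Ch_k(X)$ has very many extreme points. For $k=2$ this is suggested by Nguyen's theorem \cite{Ngu} that the rank functions of connected matroids are extremal. We give a direct construction for all $k$.

For a function $f$ on the subsets of a finite set $S$ and disjoint $A,T\subset S$, put
\[
\Delta_Tf(A)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}f(A\cup T').
\]
For $s\notin A\cup T$ we have
\begin{equation}\label{rec}
\Delta_Tf(A\cup\{s\})=\Delta_Tf(A)+\Delta_{T\cup\{s\}}f(A).
\end{equation}
Let $M_k(S)$ be the cone of functions with $f(\emptyset)=0$ and $\Delta_Tf\geq0$ for $1\leq|T|\leq k$. Its members are exactly the nonnegative multiples of the $k$-monotone capacities on $S$; see \cite{CJ} or \cite[Chapter 2]{Gra}. Call $f'$ a \emph{part} of $f$ if $f'$ and $f-f'$ both lie in $M_k(S)$. Call $f\neq0$ in $M_k(S)$ \emph{indecomposable} if all its parts are multiples of $f$. We use three elementary facts.

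\smallskip
$(P1)$ If a difference of $f$ of order at most $k$ vanishes at some set, the same is true of every part of $f$.

$(P2)$ If $f(E)=\sum_if(E_i)$ for a partition $(E_i)$ of $E$, the same is true of every part $f'$, because $f'$ and $f-f'$ are superadditive.

$(P3)$ Push-forwards, restrictions, and the operation $f\mapsto f(A\cup\cdot)-f(A)$ are linear and preserve the cones. So they take parts to parts.

\begin{lemma}\label{finite}
Every $k$-monotone capacity on a finite set $S$ is a limit of capacities $p\#g$, where $g$ is an indecomposable $k$-monotone capacity on a finite set $H$ and $p:H\to S$.
\end{lemma}

\begin{proof}
\emph{Step 1: a basic example.} For a finite set $G$ with $|G|\geq k$, define $w=w_G$ by $w(\emptyset)=0$ and
\[
w(B)=\binom{|B|-1}{k-1}\quad\text{for }\emptyset\neq B\subset G.
\]
It vanishes on sets with fewer than $k$ elements. For $|T|=k$ we have $\Delta_Tw(\emptyset)=1$, while $\Delta_Tw(B)=0$ for $B\neq\emptyset$, since the binomial coefficient is a polynomial of degree $k-1$ in $|B|$. Descending induction on $|T|$ in \eqref{rec} gives $w\in M_k(G)$.

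Let $w'$ be a part of $w$. By $(P1)$ and \eqref{rec}, $\Delta_Tw'(\emptyset)=-\Delta_{T\cup\{s\}}w'(\emptyset)$ whenever $|T|=k$ and $s\notin T$. So $\Delta_Tw'(\emptyset)$ does not change when one element of $T$ is exchanged, and it equals a constant $\theta$ for all $k$-element sets $T$. Then $w'-\theta w$ vanishes on sets with fewer than $k$ elements, and all its differences of order $k$ are zero. Hence $w'=\theta w$, and $w_G$ is indecomposable.

\smallskip
\emph{Step 2: substitution.} Let $f\in M_k(S)$ and $u\in M_k(G)$ be indecomposable, with $S\cap G=\emptyset$ and $u(G)=1$, and let $s\in S$. Their composition at $s$, in the usual sense of game theory, is
\[
f[u](A\cup B)=f(A)+u(B)\Delta_{\{s\}}f(A),\qquad A\subset S\setminus\{s\},\ B\subset G.
\]
For $T_1\subset S\setminus\{s\}$ and $T_2\subset G$, its difference along $T_1\cup T_2$ equals
\[
\begin{cases}
(1-u(B))\Delta_{T_1}f(A)+u(B)\Delta_{T_1}f(A\cup\{s\})&\text{if }T_2=\emptyset,\\
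\Delta_{T_2}u(B)\,\Delta_{T_1\cup\{s\}}f(A)&\text{otherwise.}
\end{cases}
\]
So $f[u]$ belongs to the cone. Collapsing $G$ to $s$ pushes $f[u]$ to $f$, and hence pushes a part $g'$ of $f[u]$ to some $\theta f$. By $(P3)$, each function $B\mapsto g'(A\cup B)-g'(A)$ is a multiple of $u$, and its value at $G$ is $\theta\Delta_{\{s\}}f(A)$. Thus $g'=\theta f[u]$, and $f[u]$ is indecomposable.

Write $\tau(f,s)=f(S)-f(S\setminus\{s\})$. If $|G|=N+1$ and $u=w_G/w_G(G)$, then
\begin{equation}\label{top}
\tau(f[u],s')=\frac{k-1}{N}\,\tau(f,s)\quad\text{for }s'\in G.
\end{equation}

\smallskip
\emph{Step 3: linking.} Let $f_i\in M_k(S_i)$, $1\leq i\leq m$, be indecomposable, on disjoint sets, with $\tau(f_i,s_i)=1$ for some $s_i\in S_i$. Take new disjoint sets $G_i$ with $k$ elements each. Let $g_i=f_i[w_{G_i}]$ be the composition at $s_i$, defined on $H_i=(S_i\setminus\{s_i\})\cup G_i$. Put $H=\bigcup H_i$, $G=\bigcup G_i$ and $Z=H\setminus G$. For $E\subset H$ and $B\subset G$ define
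\begin{gather*}
g_0(E)=\sum_ig_i(E\cap H_i),\qquad e(B)=w_G(B)-\sum_iw_G(B\cap G_i),\\
g(E)=g_0(E)+\mathbf 1_{\{Z\subset E\}}\,e(E\cap G).
\end{gather*}
Since $\tau(f_i,s_i)=1$ and $w_G$ restricts to $w_{G_i}$, we have
\begin{equation}\label{slice}
g(Z\cup B)=g(Z)+w_G(B)\quad\text{for }B\subset G.
\end{equation}

We claim that $\Delta_Te\geq0$ for $0\leq|T|\leq k-1$. For $T=\emptyset$ this is the superadditivity of $w_G$. If $\emptyset\neq T\subset G_i$, then $\Delta_Te(B)=\Delta_Tw_G(B)-\Delta_Tw_G(B\cap G_i)\geq0$ by \eqref{rec}. In the remaining case $\Delta_Te=\Delta_Tw_G$.

Now let $T\subset H$ with $1\leq|T|\leq k$. If $T\subset G$, then $\Delta_Tg(E)$ is a difference of $w_G$ when $Z\subset E$, by \eqref{slice}, and a difference of $g_0$ otherwise. If $T$ meets $Z$, then $|T\cap G|\leq k-1$ and
\[
\Delta_Tg(E)=\Delta_Tg_0(E)+\mathbf 1_{\{Z\subset E\cup T\}}\,\Delta_{T\cap G}\,e(E\cap G)\geq0.
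\]
Thus $g\in M_k(H)$. Moreover,
\begin{equation}\label{error}
0\leq g-g_0\leq\binom{mk-1}{k-1}.
\end{equation}

To see that $g$ is indecomposable, note that $g(E)=g_0(E)$ whenever $E$ does not include $Z$, or meets at most one of the sets $G_i$. In particular $g$ restricts to $g_i$ on $H_i$. By Step 2, a part $g'$ of $g$ restricts there to some $\theta_ig_i$. By $(P2)$,
\[
g'(E)=\sum_i\theta_ig_i(E\cap H_i)
\]
for all the sets $E$ just described, which gives $g'(Z\cup G_i)-g'(Z)=\theta_i$. On the other hand, \eqref{slice} and Step 1 give $g'(Z\cup B)-g'(Z)=\theta w_G(B)$ for some $\theta$. As $w_G(G_i)=1$, every $\theta_i$ equals $\theta$. So $g'=\theta g$ on $Z$ and on the sets not including $Z$, and then also on all sets $Z\cup B$.

\smallskip
\emph{Step 4: conclusion.} The cone $M_k(S)$ is pointed and polyhedral, so the given capacity is a finite sum $f=f_1+\dots+f_m$ of indecomposable functions. Supermodularity gives $\sum_s\tau(f_i,s)\geq f_i(S)>0$, so we can choose $s_i$ with $\tau_i=\tau(f_i,s_i)>0$. For large $n$ let
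\[
N_i=\lceil n(k-1)\tau_i\rceil,\qquad\lambda_i=\frac{N_i}{(k-1)\tau_i},
\]
so that $\lambda_i/n\to1$. Place the functions $\lambda_if_i$ on disjoint copies of $S$, and substitute at $s_i$ the normalized example on $N_i+1$ points. By Step 2 and \eqref{top}, the resulting functions satisfy the hypotheses of Step 3. We obtain an indecomposable $g\in M_k(H)$. The map $p:H\to S$ which undoes the substitutions and identifies the copies satisfies $p\#g_0=\sum_i\lambda_if_i$. The bound \eqref{error} does not depend on $n$, so $(p\#g)/g(H)\to f$.
\end{proof}

\begin{theorem}\label{generic}
If $X$ has no isolated points, then the extreme points of $\Ch_k(X)$ whose support is $X$ form a residual, hence dense, subset of $\Ch_k(X)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{discrete} and \ref{finite}, the capacities $p\#g$, with $g$ an indecomposable capacity on a finite set $H$ and $p:H\to X$, are dense. We may take $p$ injective, since $X$ has no isolated points and $I_{p\#g}(f)=I_g(f\circ p)$ depends continuously on $p$. Then $p\#g$ is extreme. Indeed, if $p\#g=(\mu_1+\mu_2)/2$ with $\mu_i\in\Ch_k(X)$, monotonicity forces $\mu_i(F)=\mu_i(F\cap p(H))$ for all closed $F$. So $\mu_i/2$ comes from a part of $g$, and $\mu_i=p\#g$.

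The extreme points of a metrizable compact convex set form a $G_\delta$ set \cite[Proposition 1.3]{Phe}, so here they are residual. Next take a countable base $(U_n)$ of nonempty open sets, and nonzero continuous functions $f_n\geq0$ with support in $U_n$. Each set $\{\mu:I_\mu(f_n)>0\}$ is open, and it is dense because we can mix any $\mu$ with a Dirac measure. A capacity lying in all these sets has support $X$. Baire's theorem completes the proof.
\end{proof}

\begin{theorem}\label{failure}
Let $\mu$ belong to the residual set of Theorem \ref{generic}, and let $\nu$ be any Borel probability measure with support $Y$. Then $\Pi_k(\mu,\nu)$ is nonempty and compact, and each of its members has support $X\times Y$. Consequently, for every cost $c$ which is not of the form $\varphi\oplus\psi$, no member of $\Pi_k(\mu,\nu)$ has a $c$-cyclically monotone support, and
\[
\min_{\pi\in\Pi_k(\mu,\nu)}\Cost(\pi)>D(c).
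\]
\end{theorem}

\begin{proof}
For closed $W$, the function $y\mapsto\mu(W^y)=\lim_nI_\mu(h_n^W(\cdot,y))$ is Borel, and $W\mapsto\int\mu(W^y)\,d\nu(y)$ is a $k$-monotone plan. Compactness follows from Theorem \ref{compact} and Lemma \ref{closed}.

Let $\pi\in\Pi_k(\mu,\nu)$ and let $B\subset Y$ be closed with $\nu(B)>0$. Put $B_n=\{y:d(y,B)\geq1/n\}$ and $\varepsilon_n=1-\nu(B)-\nu(B_n)$, so that $\varepsilon_n\to0$. For closed $A\subset X$ write $W=A\times Y$, $C=X\times B$ and $C'=X\times B_n$. Since $C\cap C'=\emptyset$, supermodularity gives $\pi(W\cup C)+\pi(W\cup C')\leq1+\pi(W)$. Therefore
\begin{align*}
\pi(W)&\geq\pi(W\cap C)+\pi(W\cap C')\\
&\geq2\pi(W)+\pi(C)+\pi(C')-\pi(W\cup C)-\pi(W\cup C')\geq\pi(W)-\varepsilon_n.
\end{align*}
Hence
\[
\rho(A):=\mu(A)-\pi(A\times B)=\lim_n\pi(A\times B_n).
\]
The first expression shows that $\rho$ is upper continuous, and the second that it is nonnegative, nondecreasing and $k$-monotone. Thus $\mu=\pi(\cdot\times B)+\rho$ is a sum of two nonnegative multiples of members of $\Ch_k(X)$. As $\mu$ is extreme,
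\[
\pi(A\times B)=\mu(A)\nu(B).
\]
Both marginals have full support, so $\supp\pi=X\times Y$.

If $X\times Y$ is $c$-cyclically monotone, then $c(x,y)+c(x',y')=c(x',y)+c(x,y')$ identically, so $c$ has the form $\varphi\oplus\psi$. For any other cost, Theorem \ref{main} shows that no member of $\Pi_k(\mu,\nu)$ is optimal in $\Pi_w(\mu,\nu)$. The strict inequality follows from Theorem \ref{duality} and compactness.
\end{proof}

By Remark \ref{borel}, the case $k=2$ also gives counterexamples in the Borel setting of \cite{GN}.

\begin{remark}
The loss of cyclical monotonicity cannot be seen on finite spaces. There, suppose $\pi\in\Pi_k(\mu,\nu)$ and $(x_i,y_i)\in\supp\pi$. For small $\varepsilon>0$, the function
\[
\pi-\varepsilon\sum_i\delta_{(x_i,y_i)}+\varepsilon\sum_i\delta_{(x_{\sigma(i)},y_i)}
\]
is again in $\Pi_k(\mu,\nu)$, because the differences of order at least two are unchanged and $\Delta_{\{z\}}\pi\geq\pi(\{z\})>0$ for $z\in\supp\pi$. So on finite spaces every plan which is optimal in $\Pi_k(\mu,\nu)$ has a $c$-cyclically monotone support.
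\end{remark}

\end{document}
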